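# On stochastic approximation in the plane from all initial points at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous-time Robbins–Monro procedure in the plane, with standard white noise and a continuous non-increasing gain $g$ satisfying $\int g=\infty$ and $\int g^2<\infty$. Under the conditions of Sen and Athreya it converges almost surely from each initial point. We ask when it converges from all initial points at once. For the class of time-dependent regression functions with a continuous non-decreasing Lipschitz bound $K(t)$, this is guaranteed if and only if $\int g^{3/2}K^{1/2}[\log(e+K/g)]^{-1/2}<\infty$. For time-independent functions with a bounded $\beta$-Hölder derivative, $0<\beta<1$, it is guaranteed if and only if $\int g^{(3+2\beta)/(2+\beta)}<\infty$. For time-independent functions with two bounded derivatives the critical exponent is $5/3$; sufficiency at this exponent is left open. Whenever the relevant integral diverges, we construct a regression function for which, almost surely, some initial point escapes to infinity.

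**Key words:** Stochastic approximation, stochastic flows, exceptional initial points, integral tests.

## 1. Introduction

Sen and Athreya [12] proved that a continuous-time version of the procedure of Robbins and Monro [10] converges with probability one from any non-anticipating, square integrable initial value. Their noise is additive, so one noise path drives the procedure from every initial point. It is natural to ask whether the exceptional null set can be chosen independently of that point. On the line it can, because solutions preserve their order. This paper determines how far the improvement is possible in the plane.

Bounded solutions with a bounded Lipschitz constant are covered by the pathwise method of Kushner and Clark [7], but that method does not give boundedness. Exceptional initial points are familiar in the theory of stochastic flows with noise of constant strength (*see* refs. 8 and 9). Cranston, Scheutzow and Steinsaltz [4] found them by repeatedly choosing the better of two points of a connected set (*see* also ref. 11), and we borrow this device. Chemnitz, Engel and Scheutzow [2] showed that strong shear in the plane can make exceptional solutions explode although the drift points inward. Our smooth example also uses shear. In the other direction, Dimitroff and Scheutzow [5] bounded the inward drift needed to control all solutions at once.

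The bound of ref. 5 is of first order in the noise amplitude, which for a decreasing gain corresponds to the condition $\int g^{3/2}<\infty$. We show that in the plane this is not the right condition. For Lipschitz functions the cyclic order of points on a circle saves the square root of a logarithm. For time-independent functions with a Hölder derivative a power is saved, and the saving stops growing at two derivatives. Examples show that these savings cannot be increased.

## 2. The problem and results

Let $K$ be positive, continuous and non-decreasing. Let $f:[0,\infty)\times R^2\to R^2$ be Borel measurable, with

$$|f(t,x)-f(t,x')|\le K(t)|x-x'|,\tag{1}$$

$$f(t,\alpha)=0\quad\text{for all }t,\tag{2}$$

$$\inf\{\langle x-\alpha,f(t,x)\rangle:\ t\ge0,\ \varepsilon<|x-\alpha|<1/\varepsilon\}>0\quad\text{for }0<\varepsilon<1.\tag{3}$$

Throughout, the gain $g$ is positive, continuous and non-increasing, and

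$$\int_0^\infty g\,dt=\infty,\qquad\int_0^\infty g^2\,dt<\infty.\tag{4}$$

The output is $dy=f(t,x)\,dt+db$, where $b$ is a standard planar Wiener process. The feedback $dx=-g\,dy$ gives

$$x_\xi(t)=\xi-\int_0^tg(u)f(u,x_\xi(u))\,du-\int_0^tg(u)\,db(u).\tag{5}$$

This equation is solved path by path, and each map $\xi\mapsto x_\xi(t)$ is a homeomorphism of the plane. By Theorem 2 of ref. 12, $x_\xi(t)\to\alpha$ almost surely for each fixed $\xi$.

We say that the procedure *converges uniformly* if, almost surely, $\max_{|\xi|\le R}|x_\xi(t)-\alpha|\to0$ for every $R$. We say that it *has escaping points* if, almost surely, $|x_\xi(t)|\to\infty$ for some $\xi$.

**Theorem 1:** Put
$$J=\int_0^\infty\frac{g^{3/2}K^{1/2}}{\sqrt{\log(e+K/g)}}\,dt.$$

(i) If $J<\infty$, the procedure converges uniformly for every $f$ satisfying (1)–(3).

(ii) If $J=\infty$, it has escaping points for some such $f$.

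**Theorem 2:** Let $0<\beta<1$ and $\nu=(3+2\beta)/(2+\beta)$. Consider time-independent $f$ satisfying (2) and (3), with $Df$ bounded and uniformly $\beta$-Hölder.

(i) If $\int g^\nu dt<\infty$, the procedure converges uniformly for every such $f$.

(ii) If $\int g^\nu dt=\infty$, it has escaping points for some such $f$.

**Theorem 3:** Consider time-independent $f$ satisfying (2) and (3), with bounded first and second derivatives.

(i) If $\int g^\nu dt<\infty$ for some $\nu<5/3$, the procedure converges uniformly for every such $f$.

(ii) If $\int g^{5/3}dt=\infty$, it has escaping points for some such $f$ with bounded derivatives of all orders.

*Remark:* Let $K$ be constant and $g(t)=(1+t)^{-a}$, $1/2<a\le1$. Each initial point then converges almost surely. Uniform convergence holds throughout the three classes exactly when
$$a>\frac23,\qquad a>\frac{2+\beta}{3+2\beta},\qquad a>\frac35,$$
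respectively.

## 3. Proofs

### (a) Preliminaries

Take $\alpha=0$. For a constant $L>0$ put
$$s=L^{-1}\int_0^tgK\,du,\qquad F=Lf/K,\qquad\sigma^2=Lg/K.$$
Then (5) becomes

$$dx=-F(s,x)\,ds+dZ,\qquad dZ=\sigma(s)\,dW.\tag{6}$$

Here $W$ is a Wiener process, $F$ is $L$-Lipschitz, and $\sigma$ is non-increasing and square integrable. In particular $Z$ converges almost surely. In the time-independent case we take $K=L$, so that $F=f$ and

$$\int g^{(3+2\beta)/(2+\beta)}dt=\int\sigma^{(2+2\beta)/(2+\beta)}ds.\tag{7}$$

Write $\mathbf e(\phi)=(\cos\phi,\sin\phi)$, and let $x^\perp$ be $x$ rotated through $\pi/2$. Fix $R_0>0$ and put $R(s)=\max_{|\xi|\le R_0}|x_\xi(s)|$.

When working on a time *window* $[a,a+T]$, we shift the window to $[0,T]$, normalize $Z(0)=0$, and put $\omega=\max_{[0,T]}|Z|$. Every $L^k$ norm of $\omega$ is $O(\sigma(a)\sqrt T)$. For continuous $u$ of bounded variation we define $\int\langle u,dZ\rangle$ by integration by parts. Over any subinterval of the window,

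$$\Big|\int\langle u,dZ\rangle\Big|\le\omega\,(2\sup|u|+\operatorname{var}u).\tag{8}$$

This integral agrees with the Itô integral when $u$ is known at the start of the window. The letters $c,C$ denote positive constants that may change from line to line.

### (b) Proof of Theorem 1(i)

Take $L=1$. Use consecutive windows $I_n=[a_n,a_{n+1}]$, with $a_1=0$ and lengths $T_n=\frac1{10}\log(n+1)$. Put $d_n=\sigma(a_n)\sqrt{T_n}$.

The hypothesis says that $\sigma[\log(e+\sigma^{-2})]^{-1/2}$ is integrable. Treating separately the set where $\sigma<(1+s)^{-2}$, we see that $\sigma[\log(e+s)]^{-1/2}$ is integrable. Monotonicity then gives $\sum d_n<\infty$. Also $\sigma(s)^2\le C/s$, so $d_n=O(n^{-1/2})$. By the Borel–Cantelli lemma, $\omega_n=O(n^{-2/5})$ almost surely.

Put $R_n=R(a_n)$. The solution maps are open, so $R_{n+1}$ is at most the largest final norm of a solution that starts $I_n$ on the circle of radius $R_n$. Let $x$ be such a solution and $y$ the noise-free solution with the same start. Drop the index $n$ from $R,T,\omega$. Gronwall's lemma gives $|x-y|\le e^T\omega$. Differentiating $|x-Z|^2$, we obtain

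$$\begin{aligned}|x(T)|^2+2\int_0^T\langle x,F(s,x)\rangle ds&\le R^2+2\langle x(T),Z(T)\rangle+2\int_0^T\langle Z,F(s,x)\rangle ds\\&\le R^2+2\int_0^T\langle y,dZ\rangle+2(1+T)e^T\omega^2.\end{aligned}\tag{9}$$

Write $y=r\mathbf e(\phi)$ and $D=R-r(T)$. The radius $r$ is non-increasing, and
$$\dot\phi=\Omega(s,r,\phi):=-r^{-1}\langle F(s,r\mathbf e(\phi)),\mathbf e'(\phi)\rangle.$$
The function $\Omega$ is bounded by $1$, is $2$-Lipschitz in $\phi$, and changes by at most $2D/R$ when $r$ is replaced by $R$.

Let $\Theta_s(\phi_0)$ solve $\dot\Theta=\Omega(s,R,\Theta)$ from $\phi_0=\phi(0)$. Then
$$R|\phi-\Theta|\le D(e^{2s}-1),\qquad R|\dot\phi-\dot\Theta|\le2De^{2s}.$$
Thus $y-R\mathbf e(\Theta)$ starts at zero and has speed at most $|\dot r|+3De^{2s}$. Its variation is at most $2De^{2T}$. By (8),

$$\int_0^T\langle y,dZ\rangle\le RY_n+6De^{2T}\omega,\qquad Y_n=\sup_{\phi_0}\Big|\int_0^T\langle\mathbf e(\Theta_s(\phi_0)),dZ\rangle\Big|.\tag{10}$$

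Each $\Theta_s$ is increasing and commutes with translation by $2\pi$. So does $\mu=T^{-1}\int_0^T\Theta_s\,ds$. Given the past, the integrals defining $Y_n$ form a Gaussian process on $[0,2\pi]$. The increment between $\phi_0$ and $\phi_1$ has variance at most
$$\sigma(a_n)^2\int_0^T|\Theta_s(\phi_1)-\Theta_s(\phi_0)|^2ds\le2\pi d_n^2\,|\mu(\phi_1)-\mu(\phi_0)|.$$
Kolmogorov's continuity estimate in the parameter $\mu$ gives $\mathsf EY_n\le Cd_n$. Hence $\sum(Y_n+\omega_n)<\infty$ almost surely.

For all large $n$ we now have the following alternative, since $e^{T_n}\omega_n=O(n^{-3/10})$ and $e^{2T_n}=(n+1)^{1/5}$.

* If $D>n^{-1/4}$, then $|x(T)|\le R_n-\frac12n^{-1/4}$.
* If $D\le n^{-1/4}$, then $|x|$ stays within $2n^{-1/4}$ of $R_n$, and the left side of (9) is at most $R_n^2+2R_nY_n+\omega_n$.

Therefore $R_{n+1}^2\le R_n^2+2R_nY_n+\omega_n$, and $R_n$ has a finite limit. Suppose the limit is positive. Then (3) gives, for large $n$,
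$$R_{n+1}^2\le R_n^2+C(Y_n+\omega_n)-c\min(\gamma_n,n^{-1/4}),\qquad\gamma_n=\int_{I_n}\frac{ds}{K}.$$
Here $\sum\gamma_n=\int g\,dt=\infty$, and $\gamma_n/T_n$ is non-increasing. If $\gamma_n>n^{-1/4}$ for some large $n$, then $\gamma_j\ge\frac12n^{-1/4}$ for $n/2\le j\le n$. So the series of minima diverges whether or not this happens infinitely often, which is a contradiction.

Thus $R_n\to0$. Finally, $R(s)\le R_n+e^{T_n}\omega_n$ on $I_n$. ∎

### (c) Proof of Theorems 2(i) and 3(i)

Theorem 3(i) follows from Theorem 2(i) with $\beta$ close to $1$. The latter rests on the existence of many circles that every solution is slow to pass.

**Proposition 1:** Let $F$ be as in Theorem 2. There are a closed set $\mathcal G\subset[3,\infty)$ of infinite Lebesgue measure and constants $c_0,h_0,C>0$ with the following property. Let $r\in\mathcal G$, $0<h\le h_0$ and $T=c_0h^{-\beta}$. Then the probability that some solution of (6) passes from $|x|=r$ to $|x|=r+h$ within $[a,a+T]$ is at most $C\sigma(a)\sqrt T/h$.

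This is proved in (d). Assuming it, put
$$h(s)=A\sigma(s)^{2/(2+\beta)},\qquad T(s)=c_0h(s)^{-\beta},$$
with $A$ so large that the probability bound is at most $1/2$. Fix $s_0$ with $h(s_0)\le h_0$. Let $r_1$ be the first point of $\mathcal G$ not below $R(s_0)$, and define
$$s_j=\inf\{s\ge s_0:R(s)\ge r_j\},\qquad r_{j+1}=\min\big(\mathcal G\cap[r_j+h(s_j),\infty)\big).$$

Call $j$ *slow* if $s_j<\infty$ and $s_{j+1}>s_j+T(s_j)$. By the strong Markov property, $j$ is slow with conditional probability at least $1/2$ on $\{s_j<\infty\}$.

The windows $[s_j,s_j+T(s_j)]$ of slow indices are disjoint. If $\sigma$ falls by at most a factor $2$ on such a window, then $h(s_j)$ is at most a constant times the integral of $\sigma^{(2+2\beta)/(2+\beta)}$ over it. Along the other slow indices $h(s_j)$ decreases geometrically. By (7), the sum of $h(s_j)$ over slow indices is bounded by a constant. Hence
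$$\mathsf E\sum_{j:\,s_j<\infty}h(s_j)<\infty.$$

Suppose $R$ is unbounded and this sum is finite. Then every $s_j$ is finite and $h(s_j)\to0$, so $s_j\to\infty$ and $r_j\to\infty$. The intervals $[r_j,r_j+h(s_j)]$ now cover $\mathcal G\cap[r_1,\infty)$, which has infinite measure. This contradiction shows that $R$ is almost surely bounded. Lemma 1 of the Appendix gives $R(s)\to0$. ∎

### (d) Proof of Proposition 1

Let $v(x)=-\langle F(x),x^\perp\rangle/|x|$ be the tangential speed. Since $|F(x)|\le L|x|$, the gradient of $v$ is bounded and uniformly $\beta$-Hölder on $|x|\ge1$. Put
$$m_\pm(r)=\min_{|x|=r}(\pm v(x)),\qquad\Psi_\pm=\operatorname{sgn}(m_\pm)\,|m_\pm|^{1/(1+\beta)}.$$
Let $\mathcal G$ be the closed set of $r\ge3$ such that, for both signs,

$$|\Psi_\pm(r')-\Psi_\pm(r)|\le B|r'-r|\quad\text{whenever }|r'-r|\le1.\tag{11}$$

By Lemma 2, the variations of $\Psi_\pm$ on intervals of length $3$ are uniformly bounded. Apply the weak-type maximal inequality to their variation measures. For a large $B\ge1$, it shows that $\mathcal G$ fills at least half of each $[k,k+1]$, $k\ge3$.

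We shall choose $c_0\le1$ small and then $h_0<1/B$ small. Note that $hT\to0$ as $h\to0$. By Markov's inequality we may assume $\omega\le h/8$.

Suppose a solution crosses the annulus. Restrict it to a time interval on which it does so without leaving the annulus, and write $z=x-Z=\rho\,\mathbf e(\phi)$. Then $\dot z=-F(x)$, $|x-r\mathbf e(\phi)|\le2h$, and $\rho$ increases by at least $3h/4$.

Since $\langle z,F(z)\rangle\ge0$, we have $\dot\rho\le L\omega$. Thus on any subinterval $I$,

$$\int_I|\dot\rho|\,ds\le Ch(|I|+1).\tag{12}$$

Expanding $\langle z+Z,\dot z\rangle\le0$ gives $\dot\rho\le-\langle Z,\mathbf e'(\phi)\rangle\dot\phi+\omega|\dot\rho|$. We integrate by parts and use (12) to get

$$\int\langle\mathbf e(\phi),dZ\rangle\ge\tfrac34h-2\omega-Ch^2(T+1)\ge\tfrac14h.\tag{13}$$

It suffices to bound the left side, for all such solutions, by one random variable of mean $O(\sigma(a)\sqrt T)$. Expanding $|x|v(x)=\langle(z+Z)^\perp,\dot z\rangle$ gives

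$$r\dot\phi=v(x)+O\big(h(|v(x)|+|\dot\rho|)/r\big).\tag{14}$$

*Case 1: $\Psi_+(r)\le Bh$ and $\Psi_-(r)\le Bh$.* Let $x_0$ minimize $v$ on the circle $|x|=r$. We claim that

$$v(x)\le Ch^{1+\beta}\quad\text{for }|x-x_0|\le4h.\tag{15}$$

Put $\ell=\max(|\Psi_+(r)|,h)$. If $\ell>1$, then $v(x_0)<-1$ and the claim is clear. Otherwise $|v(x_0)|\le\ell^{1+\beta}$, and (11) gives $v\ge-C\ell^{1+\beta}$ at the two points $(r\pm\ell)x_0/r$. By Taylor's formula the radial derivative at $x_0$ is $O(\ell^\beta)$. The tangential derivative vanishes there. Hence $v(x)\le m_+(r)+C\ell^\beta h$ for $|x-x_0|\le4h$. Either $\ell\le Bh$ or $m_+(r)=-\ell^{1+\beta}$, and (15) follows in both cases.

By (12), (14) and (15), $r\phi$ can advance by at most $Cc_0h+Ch^2(T+1)$ while it remains in the arc of length $2h$ centred at $x_0$. For small $c_0$ and $h_0$, this arc cannot be crossed counterclockwise. The same argument for $-v$ gives an arc that cannot be crossed clockwise. Hence the range of $\phi$ has length at most $4\pi$.

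By (14), $r\dot\phi=v(r\mathbf e(\phi))+O(h)$. With the convention $\operatorname{sgn}0=1$, this gives
$$|\dot\phi|\le\dot\phi\,\operatorname{sgn}v(r\mathbf e(\phi))+Ch.$$
Changing variables in the first term, we get $\operatorname{var}\phi\le4\pi+ChT\le C$. By (8), the integral in (13) is at most $C\omega$.

*Case 2: $\Psi_+(r)>Bh$.* The case $\Psi_-(r)>Bh$ is its mirror image. Put $\ell=\min(\Psi_+(r),1)$ and $\varepsilon=h/\ell\le1$. By (11), $v>0$ within distance $\ell/B>h$ of the circle. On the circle, $v\ge\ell^{1+\beta}$. As in Glaeser's inequality [6], positivity and Taylor's formula give, for $|x_1|=r$,
$$|Dv(x_1)|\le Bv(x_1)/\ell+C\ell^\beta\le Cv(x_1)/\ell.$$
Consequently, along our solution,

$$v(x)=(1+O(\varepsilon))\,v(r\mathbf e(\phi)).\tag{16}$$

Fix a solution of $r\dot\Theta=v(r\mathbf e(\Theta))$, and let $P$ be its period of revolution. Then $P\ge c\ell^{-\beta}$. For $\ell=1$ this follows from $v\le Lr$. For $\ell<1$ it holds because $v\le C\ell^{1+\beta}$ on an arc of length $\ell$ around the minimizer.

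Write $\phi(s)=\Theta(s+\tau(s))$. By (14) and (16),
$$|\dot\tau|\le C\varepsilon+Ch|\dot\rho|\,\ell^{-1-\beta}.$$
Consider a subinterval of length at most $P$. By (12), $\tau$ oscillates there by at most $C\varepsilon P$, so the net change of $\phi$ is bounded. Since $v(x)>0$, (12) and (14) bound the negative variation of $\phi$ by $Ch^2(T+1)$. The variation of $\phi$ on the subinterval is therefore bounded too.

Lemma 3 now applies with $u=\mathbf e(\Theta)$. Since $T\varepsilon^\beta/P\le C$, it gives the required bound. ∎

### (e) From overtaking to escape

The examples are built from Lipschitz fields $F_0(s,x)=-\Omega(s,x)x^\perp$. A *contest with margin $\delta$* on a window consists of two solutions $p,q$ that start the window with $|q|=|p|-\delta$, at arbitrary angles. It is *won* if $|q|\ge|p|+\delta$ at some time in the window.

**Proposition 2:** Suppose that for each integer $k\ge5$ there are $c_k>0$, non-overlapping windows $I_n$ tending to infinity, and margins $\delta_n\le1$ with $\sum\delta_n=\infty$, having the following property. For $F_0$, every contest on $I_n$ with margin $\delta_n$ and initial norm $4\le|p|\le k+1$ is won with probability at least $c_k$.

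Then there is a $1$-Lipschitz field $F_1(x)=\kappa(x)x$, with $\kappa>0$ and with bounded derivatives of all orders, such that $F_0+F_1$ has escaping points.

The field $F_0$ may also be random, provided that it has a deterministic Lipschitz bound, is independent of $W$, and on each window is independent of its own past. The conclusion then holds for almost every realization.

*Proof:* Let $L_0$ be the Lipschitz bound. Choose times $s_k\uparrow\infty$ and, inside each *stage* $[s_k,s_{k+1}]$, finitely many of the windows belonging to $k$. Take enough of them that $\sum\delta_n\epsilon_n>4$ with probability at least $1-2^{-k}$, where the $\epsilon_n$ are independent Bernoulli variables of mean $c_k$.

Choose $\eta_k>0$ so that $\eta_ks_{k+1}e^{L_0s_{k+1}}$ is smaller than $2^{-k}$ and than every $\delta_n/4$ of stage $k$. Choose $F_1$ with $|F_1(x)|\le\eta_k$ for $|x|\ge k-3$. For example, let $\kappa$ be a sum, with small enough positive coefficients, of smooth non-negative functions that are positive exactly on the discs $|x|<j$.

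Let the segment from $0$ to $(k_0,0)$ evolve under $F_0+F_1$ from time $s_{k_0}$. Its outer endpoint is the first *leader*. At the start of a window of stage $k$, if the leader has norm in $[k-1,k+1]$, take as *challenger* the first point of the evolved curve whose norm is smaller by $\delta_n$, if there is one. If the challenger gets ahead by $\delta_n/2$ during the window, it becomes the leader at that moment.

By Itô's formula, the leader's norm is a martingale, plus an increasing process that includes the jumps $\delta_n/2$, minus $\int|F_1|\,ds$. The martingale has quadratic variation at most $\int_{s_{k_0}}^\infty\sigma^2$. So does the martingale obtained by joining those of the successive challengers. With probability tending to one as $k_0\to\infty$, both oscillate by at most $1/4$ and, by Lemma 1, the inner endpoint stays in the unit disc. We work on this event.

Suppose the leader has reached norm $k$ by time $s_k$, and stayed above $j-1$ during each earlier stage $j$. As long as it stays above $k-1$ in stage $k$, its total loss through $F_1$ is less than $1/4$. So it never falls more than $1/2$ below an earlier value, and it stays above $k-1/2$ throughout the stage. Similarly, challengers stay above $k-2$. By Gronwall's lemma, up to a change of leader both are within $\delta_n/4$ of the $F_0$-solutions with the same starting points. Each won $F_0$-contest therefore produces a jump $\delta_n/2$.

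If the leader does not reach $k+1$ in this stage, then a contest is held on every window and the jumps total at most $2$. By comparison with the Bernoulli variables, this has probability at most $2^{-k}$.

By induction, the images of the segment are unbounded with probability tending to one as $k_0\to\infty$. Pulling the segment back to time zero, we find that almost surely some disc has unbounded images. For random $F_0$, apply Fubini's theorem to this event. Lemma 1 then supplies an escaping point. ∎

We record three tools for checking the hypothesis.

*Choice of windows.* Suppose that to each small $\varsigma$ we assign a length $T\ge1$ and a margin $\delta\le\sqrt\varsigma$ with $\delta/T\ge c\Phi(\varsigma)$, where $\Phi$ is increasing and $\int\Phi(\sigma)ds=\infty$. From a late time onward, lay such windows end to end, taking for $\varsigma$ the value of $\sigma$ at the start of each. Then $\sum\delta_n=\infty$. The windows on which $\sigma$ falls by more than a factor $2$ contribute a finite sum, and we discard them. Thus contests need only be studied for small $\varsigma$, with $\varsigma/2\le\sigma\le\varsigma$. In all three examples $\delta\asymp\varsigma\sqrt T$.

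*Quiet solutions.* In complex notation an $F_0$-solution is
$$x=e^{i\int\Omega}(x_0+Z'),\qquad Z'=\int e^{-i\int\Omega}dZ,$$
and $Z'$ has the law of $Z$. Call the solution *$\zeta$-quiet* while $|Z'|\le\zeta$, where $\zeta\le|x_0|/2$. Its radius is then within $\zeta$ of $|x_0|$, and its angle is within $2\zeta/|x_0|$ of
$$\bar\phi=\arg x_0+\int\Omega\,ds.$$
By Doob's inequality, two solutions both stay $\zeta$-quiet for time $T$ with probability at least $1-4\varsigma^2T/\zeta^2$.

*Kicks.* Fix $A,\varepsilon>0$. By the Cameron–Martin formula, the increments of $Z$ follow any prescribed path of speed at most $A\delta/T$ to within $\varepsilon\delta$, for time at most $T$, with probability bounded below. We call such an event a kick when the path is linear. Both this estimate and the preceding one may be restarted at stopping times.

### (f) Proof of Theorem 1(ii)

Put $m=2\log(1/\varsigma)$, $T=3m+1$ and $\delta=A\varsigma\sqrt T$, with $A$ a large absolute constant. On each window, measure the angle $\phi$ from a fresh uniformly random direction, and take a fresh uniform phase $\psi$. Let $\Omega$ equal, in succession,
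$$-\sin\phi,\qquad\frac{\delta\sin(\pi r/\delta+\psi)}{1+r},\qquad\sin2\phi,\qquad0,$$
for durations $m,1,m,m$. Outside the windows put $\Omega=0$.

The Lipschitz bound $L_0$ of $F_0$ is absolute, so we may take $L=L_0+1$ in (a). With $\Phi(\varsigma)=\varsigma[\log(e+\varsigma^{-2})]^{-1/2}$, the hypothesis $J=\infty$ gives $\int\Phi(\sigma)ds=\infty$.

Consider a contest with initial norm $r_0=|p|\le k+1$, and put $\eta=\delta/(1+r_0)$. With probability bounded below, all of the following hold:

* both initial angles lie in $[-3,3]$;
* $\sin(\pi r_0/\delta+\psi)\ge0.99$;
* both solutions are $\delta/400$-quiet during the first three phases.

Each angle is then within $\eta/100$ of its $\bar\phi$.

In the first phase, $\log\tan(|\bar\phi|/2)$ decreases at rate at least $3/4$ while $\eta/10\le|\bar\phi|\le3$. Since $\eta\ge\varsigma/(k+2)$, for small $\varsigma$ both solutions end this phase with $|\bar\phi|\le\eta/10$.

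After the second phase, $\bar\phi_p$ and $-\bar\phi_q$ lie in $[0.8\eta,1.2\eta]$.

In the third phase, $\log\tan|\bar\phi|$ increases at rate at least $1$ until $|\bar\phi|=1$, and $|\bar\phi|$ then stays in $[1,2]$. At the end of this phase, $\sin\phi_p\ge3/4$ and $\sin\phi_q\le-3/4$.

In the fourth phase, a kick of length $4\delta$ in the direction $-\pi/2$ wins the contest.

Proposition 2 applies. For almost every realization, $f=K(F_0+F_1)/L$ satisfies (1)–(3) and has escaping points. ∎

### (g) Proof of Theorem 2(ii)

Choose smooth functions $\chi,\gamma$ with values in $[0,1]$. Let $\chi$ equal $1$ on $[1,3]$ and have support in $(1/2,4)$. Let $\gamma$ have period $2$, equal $1$ on $[-1/4,1/4]$, and vanish on $[3/4,5/4]$. For a small $\theta>0$ put $\lambda=\theta^{-1/\beta}\ge8$. For $r\ge1$ define

$$\Omega(r,\phi)=\frac{|\sin\phi|^{1+\beta}}r\Big[1-(1-\theta)\sum_{j\ge1}\chi(\lambda^j|\sin\phi|)\,\gamma(\lambda^jr)\Big],\tag{17}$$

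and cut it off smoothly near the origin.

The terms of the sum have disjoint supports, so the bracket lies in $[\theta,1]$. The contribution of term $j$ to $F_0$ has first derivatives $O(\lambda^{-j\beta})$ and second derivatives $O(\lambda^{j(1-\beta)})$. Hence $DF_0$ is bounded and uniformly $\beta$-Hölder.

Put $T=C_2\delta^{-\beta}$, and let $\delta=\lambda^{-j}$ be the smallest such power with $\varsigma\sqrt T\le\varepsilon^2\delta$. The constants are chosen in this order: $\theta$ depending only on $\beta$; then $C_2$, large in terms of $k$ and $\theta$; then $\varepsilon$, small. We have $\delta/T\asymp\varsigma^{(2+2\beta)/(2+\beta)}$, as (7) requires.

Let $r_0$ be the initial norm of $p$ and put $U=r_0\delta^{-\beta}$. Here "quiet" means $\varepsilon\delta$-quiet. For a quiet solution $\bar\phi$ is non-decreasing. Where $|\sin\bar\phi|\ge4\varepsilon\delta$, its speed is comparable to $r_0^{-1}|\sin\bar\phi|^{1+\beta}$ times the bracket in (17). Call the two arcs $|\sin\bar\phi|\le\delta$ the *gates*. The constants $c_1,C_1$ below depend only on $\beta$.

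*Step 1.* A quiet solution travels from one gate to the next in time at most $C_1U/\theta$. Once it enters a gate, it remains for time at least $c_1\varepsilon^{-\beta}U$, which exceeds $3C_1U/\theta$ for small $\varepsilon$. During the first $3C_1U/\theta$ units of time, it therefore spends at most $C_1U/\theta$ outside the gates. So with probability at least $1/2$, both solutions stay quiet up to a first time in this period at which both are in gates. If the gates are different, go to Step 3.

*Step 2.* By symmetry suppose both are in the gate at $0$. Apply a kick of length $O(\delta)$ taking the solution with the smaller angle to angle $2\delta$ and to a radius in $2\delta\mathbb Z$. Near the gate $|F_0|=O(\delta^{1+\beta})$. If the kick lasts a small enough fixed fraction of $T$, the drift therefore contributes less than $\delta/100$.

Up to errors of $\delta/10$, the rear solution is now at the stated position. The front one has angle between $2\delta$ and $7\delta$, and its radius is an odd multiple of $\delta$.

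Restart the quietness condition. For the rear solution the bracket equals $\theta$, so its angle stays in $[\delta,3\delta]$ for time at least $c_1U/\theta$. Until it reaches the opposite gate, the front solution is unaffected by the terms of index $j$ or larger. Terms of smaller index act only where $|\sin\phi|\ge\lambda\delta/2$. Its travel time is thus at most
$$C_1U(1+\lambda^{-\beta}/\theta)=2C_1U.$$
Fix $\theta$ with $2C_1<c_1/\theta$. When the front solution arrives, the two angles are within $3\delta$ of opposite horizontal directions. The radial gap is still within $\delta/2$ of its original value.

*Step 3.* A short horizontal kick of length $2\delta$ towards $q$ raises $|q|$ and lowers $|p|$, each by at least $3\delta/2$. This wins the contest.

Each step has conditional probability bounded below, and together they take time at most $T$ if $C_2$ is large. Proposition 2 completes the proof. ∎

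### (h) Proof of Theorem 3(ii)

Take $\Omega(r)=(1+r^2)^{-1}$, $\delta=\varsigma^{2/3}$ and $T=1/\delta$. Then $\delta/T=\varsigma^{4/3}$, and $\int\sigma^{4/3}ds=\int g^{5/3}dt=\infty$.

Rescale the window to $0\le t\le1$. With continuous angles $\phi_p,\phi_q$, put
$$D=\frac{|q|-|p|}\delta,\qquad M=\frac1\delta\int\Big\langle\mathbf e'\Big(\frac{\phi_p+\phi_q}2\Big),dZ\Big\rangle,\qquad\psi(t)=\psi_0+w\int_0^tD\,du,$$
where $\psi_0=\phi_q(0)-\phi_p(0)$ and $w=\Omega'(|p(0)|)$. The martingale $M$ has a deterministic variance rate in $[1/4,1]$, so it is Gaussian. For fixed $k$, the number $w$ lies in a compact subset of $(-1,0)$.

Below, $o(1)$ means convergence to zero in probability as $\varsigma\to0$, uniformly in $t$ and in the initial points. The estimate for quiet solutions and Taylor's formula give $\phi_q-\phi_p=\psi+o(1)$. Itô's formula and integration by parts then give

$$\begin{aligned}D(t)&=-1+2\int_0^t\sin(\psi/2)\,dM+o(1)\\&=-1+2\sin(\psi(t)/2)M(t)-w\int_0^t\cos(\psi/2)\,MD\,du+o(1).\end{aligned}\tag{18}$$

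Choose $t_0\in\{0,1/2\}$ so that $S=\sin((\psi_0-wt_0)/2)$ satisfies $|S|\ge c$, with $c$ depending only on $k$. Let $M^*$ vanish up to $t_0$ and then move linearly to $2/S$ in time $\varepsilon$. For fixed $\varepsilon$ and small $\varsigma$, there is a probability bounded below that $|M-M^*|\le\varepsilon$ on $[0,t_0+\varepsilon]$ and that the error in (18) is at most $\varepsilon$.

On this event Gronwall's lemma bounds $|D|$ independently of $\varepsilon$, and $\int_0^{t_0+\varepsilon}|M|=O(\varepsilon)$. Hence $D=-1+O(\varepsilon)$ on $[0,t_0]$, and $\psi(t_0+\varepsilon)=\psi_0-wt_0+O(\varepsilon)$. By (18), $D(t_0+\varepsilon)=3+O(\varepsilon)$. For small $\varepsilon$ the contest is won, and Proposition 2 applies. ∎

## 4. Concluding remarks

1. By ref. 12 and Fubini's theorem, the escaping points almost surely form a Lebesgue null set. Selecting one requires knowledge of the future noise. Thus the initial value in ref. 12 cannot in general be allowed to anticipate the noise. Under part (i) of any of our theorems it can.

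2. The examples use a restoring force that fades at infinity, as (3) permits. Suppose instead that $K$ is bounded and $\langle x-\alpha,f(t,x)\rangle\ge c|x-\alpha|$ outside some disc. Then the proof of Lemma 1 gives uniform convergence under (4) alone.

3. Two borderline questions are not settled here. One is whether $\int g^{5/3}<\infty$ suffices in Theorem 3; the last series in the proof of Lemma 3 needs $\beta<1$. The other is whether, for constant $K$, the example in Theorem 1(ii) can always be made time-independent.

## Appendix

Lemma 1 is a version of the standard argument of ref. 7. Lemma 2 adapts to minima of smooth functions a known property of their roots (*see* ref. 3). The summation in Lemma 3 is of the kind used for nonlinear Young integrals [1].

**Lemma 1:** Suppose $F$ in (6) is $L$-Lipschitz and itself satisfies (2) and (3), with $\alpha=0$. On every path for which $Z$ converges:

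(i) a solution started from $0$ at a late enough time stays in the unit disc;

(ii) if $R$ is bounded, then $R(s)\to0$;

(iii) if $R$ is unbounded, then some solution tends to infinity.

*Proof:* Given $0<\rho<\rho'$, choose $c>0$ with $\langle x,F\rangle\ge c|x|$ for $\rho\le|x|\le\rho'+1$. Let $s_1$ be so late that the remaining oscillation of $Z$ is at most $\min(\rho,c/(2L))$. Then $z=x-Z+Z(s_1)$ satisfies $d|z|/ds\le-c/2$ in that annulus. So $|x(s_1)|\le\rho'$ implies $|x|\le\rho'+\rho$ afterwards, and $|x|\le2\rho$ after a further time $2\rho'/c$. This gives (i) and (ii).

If no solution tends to infinity, each has $|x(s_1)|<\rho'$ for some $\rho'>1$ and some $s_1$ that is late enough for $\rho=1$. This condition is open in $\xi$, so compactness of the disc bounds $R$. ∎

**Lemma 2:** Let $v$ have a bounded, uniformly $\beta$-Hölder gradient on $|x|\ge1$, and put $m(r)=\min_{|x|=r}v$. Then $\Psi=\operatorname{sgn}(m)|m|^{1/(1+\beta)}$ has uniformly bounded variation on intervals of length $3$ in $[2,\infty)$.

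*Proof:* The function $m$ is Lipschitz, and
$$|\Psi(r)-\Psi(r')|\le2|m(r)-m(r')|^{1/(1+\beta)}.$$
If $r$ is a local minimum of $m$, the radial derivative of $v$ vanishes at a minimizer on $|x|=r$. Hence $m(r')\le m(r)+C|r'-r|^{1+\beta}$.

In computing the variation we may use partitions whose increments are non-zero and alternate in sign. Move each interior low point to a minimizer of $m$ between its two neighbours. This does not decrease the sum. Every increment except possibly the first and last now has a local minimum as its lower endpoint, and is at most $C$ times the length of its interval. The first and last increments are bounded because $m$ is Lipschitz. ∎

**Lemma 3:** Let $u:R\to R^2$ be $C^1$, with $|u|=1$, period $P$, and variation $2\pi$ per period. Let $0<\beta<1$, $0<\varepsilon\le1$ and $A\ge1$. Consider all subintervals $I$ of a window $[a,a+T]$ and all absolutely continuous $\tau:I\to R$ with the following property: on each subinterval of $I$ of length at most $P$, the oscillation of $\tau$ is at most $A\varepsilon P$ and the variation of $u(s+\tau(s))$ is at most $A$.

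Then all the integrals $\int_I\langle u(s+\tau(s)),dZ\rangle$ are bounded in absolute value by one random variable $Y$, with
$$\mathsf EY\le C(A,\beta)\,\sigma(a)\sqrt T\,\Big(1+\sqrt{T\varepsilon^\beta/P}\Big).$$

*Proof:* Write $\varsigma=\sigma(a)$ and $n=\lfloor T/P\rfloor$. Call $[jP,(j+1)P]$, $0\le j<n$, the *cells*. A *block* is a dyadic union of $k=1,2,4,\dots$ cells. For a block $Q$ of $k$ cells, put
$$X_Q(\theta)=\int_Q\langle u(s+P\theta),dZ\rangle.$$
This Gaussian process has period $1$ and variance at most $\varsigma^2kP$. By the bound on the variation of $u$, its increments have variance at most $4\pi\varsigma^2kP|\theta-\theta'|$. Let $N_Q$ be the sum of its supremum norm and its $\beta/2$-Hölder seminorm. Kolmogorov's estimate gives $\|N_Q\|_{L^4}\le C\varsigma\sqrt{kP}$.

For a cell $Q$, let $Z_Q$ be $Z$ restricted to $Q$ and extended by constants. Let $M_Q$ be its modulus of continuity at distance $A\varepsilon P$. The same estimate gives $\mathsf EM_Q\le C\varsigma\sqrt P\,\varepsilon^{\beta/2}$.

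For each block $Q\subset I$, let $P\theta_Q$ be the value of $\tau$ at its left endpoint. If $Q=[t_0,t_1]$ is a cell, then

$$\Big|\int_Q\langle u(s+\tau(s)),dZ\rangle-X_Q(\theta_Q)\Big|\le CM_Q.\tag{19}$$

To see this, put $\iota(s)=s+\tau(s)-P\theta_Q$, so that $|\iota(s)-s|\le A\varepsilon P$. In the integration-by-parts formula, replacing $Z(s)$ by $Z_Q(\iota(s))$ costs at most $(A+2)M_Q$. A change of variables turns the result into $\int_{t_0}^{\iota(t_1)}\langle u(s+P\theta_Q),dZ_Q\rangle$. Moving the upper limit to $t_1$ costs at most $CM_Q$. This proves (19).

If $Q\subset I$ has $k\ge2$ cells, with left and right halves $Q'$ and $Q''$, then

$$|X_Q(\theta_Q)-X_{Q'}(\theta_{Q'})-X_{Q''}(\theta_{Q''})|\le N_{Q''}(Ak\varepsilon)^{\beta/2}.\tag{20}$$

The interval $I$ is a union of at most two blocks of each size and at most two pieces shorter than $P$. Apply (8) to the short pieces. Split each block down to cells using (20), and then use (19). The integral over $I$ is bounded by
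$$Y=C\omega+2\sum_k\max_{Q\text{ of size }k}N_Q+C\sum_k(k\varepsilon)^{\beta/2}\sum_{Q\text{ of size }k}N_Q+C\sum_{\text{cells}}M_Q,$$
which depends on neither $I$ nor $\tau$. There are at most $n/k$ blocks of size $k$. Summing over dyadic $k\le n$, we get
$$\mathsf EY\le C\varsigma\sqrt T+C\varsigma\sum_k(n/k)^{1/4}\sqrt{kP}+C\varsigma\,n\sqrt P\,\varepsilon^{\beta/2}\sum_kk^{(\beta-1)/2}.$$
The first sum is $O(\sqrt T)$. The second is bounded because $\beta<1$, and $n\sqrt P\le T/\sqrt P$. ∎
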